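# A Doubly Logarithmic Approximation and Nearly Matching Conditional Hardness for Symmetric Vehicle Routing with Disruption and an Unlimited Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-period vehicle routing problem with disruption (VRPMD), a vehicle may be lost on any arc, and demands must be met in expectation. We determine, up to lower-order factors, how well the minimum travel cost can be approximated when the network is symmetric, routes may revisit nodes, and the fleet is unlimited. Let $Q$ be the ratio of the vehicle capacity to the smallest positive demand. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O((\log\log Q)^{1+\varepsilon})$-approximation algorithm. We then prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $(\log\log Q)^{1-\varepsilon}$ is unattainable for every sufficiently large fixed capacity bound $Q$. Under this assumption, disruption destroys the constant-factor approximability of split delivery routing. The effect requires very unreliable deliveries: our algorithm is within a constant factor of every plan whose deliveries all succeed with probability at least a fixed positive constant.

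## 1. Introduction

Relief supplies are often carried over roads on which a vehicle and its cargo may be lost. Huang and Xu [1] modeled this situation as the multi-period vehicle routing problem with disruption (VRPMD). One routing plan is repeated over many periods, and vehicles carry extra stock so that the expected deliveries meet the demands. They proved that the cost minimization model (VRPMD–1) is NP-hard and designed a heuristic that performed well on networks with small disruption probabilities.

Their work leaves open whether provably good plans can be computed. Without disruption, a constant approximation factor is classical. With disruption, every road has two unrelated attributes, its cost and its risk, and a vehicle may make an expensive detour to preserve its cargo.

We answer this question for symmetric networks with an unlimited fleet and revisits allowed. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time approximation factor lies between $(\log\log Q)^{1-\varepsilon}$ and $O((\log\log Q)^{1+\varepsilon})$, for every $\varepsilon>0$ and all large $Q$. In the upper bound, $Q$ can be replaced by the reciprocal of the smallest delivery probability in an optimal plan. We also prove, with no complexity assumption, that a covering relaxation of the model has worst-case gap $(\log\log Q)^{1-o(1)}$.

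Section 2 reviews related work, and Section 3 gives the models and main theorems. Section 4 shows how to round fractional plans, and Section 5 shows how to compute them. Section 6 constructs the hard instances, and Section 7 concludes.

## 2. Literature Review

The VRPMD extends the split delivery problem of Dror and Trudeau [2]. With an unlimited fleet, that problem has constant-factor approximations based on tour partitioning [3,4]. We know of no earlier approximation guarantee, or super-constant hardness result, for (VRPMD–1). Generic set covering arguments lose a factor logarithmic in $Q$ or in the number of nodes.

After taking logarithms of the survival probabilities, our problem resembles routing with a distance bound of order $\log Q$. Refs. [5,6] minimize the number of routes under a distance bound $D$, with factors $O(\log D)$ and $O(\log D/\log\log D)$, respectively. Their methods restart routes along shortest paths. In our setting, a most reliable path can be arbitrarily expensive. Our rounding instead adapts an idea of Bosman and Olver [7] from inventory routing: split each customer's fractional service at a median, oversample, and attach the missed customers to sampled routes.

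Our route generation belongs to the literature on orienteering. Ref. [8] introduced the excess of a path and studied exponentially discounted rewards, and Ref. [9] treated fixed endpoints and deadlines. Cutting a path into pieces of geometrically growing excess, and shortcutting some of them to gain time, comes from the quasi-polynomial deadline algorithm of [10]. Ref. [11] gives recent bounds for time windows. These works have one length per edge, while we need two. Our bounded-depth recursion is in the spirit of the $O(n^\varepsilon)$-approximations for coverage along paths [12,13], since improved in [14].

For lower bounds, the closest work is [15], which obtains $\Omega(\log\log n)$ hardness for priority and cost-distance network design by using many cheap copies and few expensive ones. Nested time scales appear in lower bounds for weighted server problems [16]. We use both ideas. Our additional step is a recursive composition that amplifies the hypergraph vertex cover gap of [17,18] almost as fast as it increases $\log\log Q$.

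## 3. Models

The network is a complete undirected graph on $n$ nodes with depot $0$. Each edge has a cost $c_e>0$ and a survival probability $p_e\in(0,1]$. The costs are metric, and all data are rational. Our algorithms use neither completeness nor the triangle inequality.

Logarithms have base 2. The *risk* of an edge is $\ell_e=\log(1/p_e)$, and costs and risks add along walks. A *customer* is a non-depot node with positive demand $d_v$. Other nodes have demand zero. We scale the smallest positive demand to 1 and denote the vehicle capacity by $Q$.

**Cost minimization**

A route $r$ is a closed walk from the depot, with cost $c_r$. As in [1], it may pass nodes without supplying them and may revisit nodes. Let $\phi_{vr}$ be the probability of surviving until its first visit to $v$, with $\phi_{vr}=0$ if there is no visit. A *plan* is a finite multiset of routes with quantities $y_{vr}\ge0$ that satisfy the constraints of

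$$
\text{(VRPMD–1)}\qquad \min\sum_r c_r\quad\text{s.t.}\quad \sum_v y_{vr}\le Q\ \ \forall r,\qquad \sum_r\phi_{vr}y_{vr}\ge d_v\ \ \forall v .
$$

The optimal value is OPT. Multiplicities of identical routes are written in binary. The fleet is unlimited except in Corollary 1.

The *service level* $\phi_{\min}$ of a plan is the least $\phi_{vr}$ with $y_{vr}>0$. We associate with the plan the parameter

$$\Gamma=\max\{4,\ \min\{Q,\ 1/\phi_{\min}\}\}.$$

**Convoy relaxation**

A *convoy* $P$ is a walk from the depot, of cost $c_P$, together with a nonempty set $S_P$ of customers on it. Let $t_P(v)$ be the risk accumulated up to the first visit to $v$, and put

$$\kappa_P(v)=c_P\,2^{t_P(v)},\qquad w(P)=c_P+\sum_{v\in S_P}\kappa_P(v)\,d_v/Q .$$

A *fractional cover* gives masses $x_P\ge0$ to convoys so that $\sum_{P:v\in S_P}x_P\ge1$ for every customer. Its weight is $\sum_P x_Pw(P)$, and LP denotes the minimum weight. An *$H$-convoy* is a convoy that has only one customer or whose walk has risk at most $H$.

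**Lemma 1.**

*(a) An integral cover of weight $Z$ yields a plan of cost at most $2Z$.*

*(b) A plan of cost $Z$ yields a fractional cover of weight at most $2Z$ by $\log(1/\phi_{\min})$-convoys.*

*(c) If $H\ge\log Q$, any fractional cover can be converted into one by $H$-convoys with at most twice the weight.*

**Proof.** (a) Supplying $S_P$ in full requires $\lambda=\sum_{v\in S_P}d_v2^{t_P(v)}/Q$ vehicle loads. Let $\lceil\lambda\rceil$ vehicles share this cargo, follow the walk, and retrace it. They cost at most $2w(P)$.

(b) Reduce the quantities until all demand constraints are tight. For each route $r$, draw $\theta$ uniformly from $(0,1)$, select the customers with $\phi_{vr}y_{vr}/d_v>\theta$, and stop the walk once they have all been visited. Customer $v$ is selected with probability $\phi_{vr}y_{vr}/d_v$. The expected weight is therefore at most $c_r(1+\sum_vy_{vr}/Q)\le2c_r$. Add these distributions over all routes, omitting empty selections.

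(c) If $t_P(v)>H$, then $\kappa_P(v)d_v/Q\ge c_P$. Moving $v$ to its own copy of the walk thus at most doubles its term in $w(P)$. Truncate the original walk once the remaining customers have been visited. □

**Complexity**

Throughout, $\varepsilon\in(0,1)$ is fixed, and hidden constants may depend on it. The following results concern the model just defined.

**Theorem 1.** *A deterministic polynomial-time algorithm returns a plan with the following guarantee. For every plan of cost $Z^*$ and parameter $\Gamma$, the returned cost is $O((\log\log\Gamma)^{1+\varepsilon})\,Z^*$.*

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently large fixed $Q$, no randomized polynomial-time algorithm approximates (VRPMD–1) within $(\log\log Q)^{1-\varepsilon}$ on instances of capacity at most $Q$. This holds even with integer demands and costs given by a star metric.*

**Theorem 3.** *For $Q\ge4$, we have $\mathrm{LP}/2\le\mathrm{OPT}\le O(\log\log Q)\,\mathrm{LP}$. For every sufficiently large $Q$, some instance of capacity at most $Q$ has $\mathrm{OPT}\ge(\log\log Q)^{1-\varepsilon}\,\mathrm{LP}$.*

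With a strict fleet bound, even feasibility is NP-hard, by the Hamiltonicity reduction in [1]. We obtain a bicriteria guarantee instead.

**Corollary 1.** *Let $Q\ge4$, and suppose that the cheapest plan with at most $K$ routes costs $Z^*$. In polynomial time one can find a plan with $O((\log\log Q)^{1+\varepsilon})K$ routes and cost $O((\log\log Q)^{1+\varepsilon})Z^*$.*

## 4. Analytical Properties

We first show how to serve a tree of customers by repeatedly dispatching vehicles from the depot.

**Property 1.** *Let $F$ be a tree on a set of customers, whose edges represent walks. Suppose that each $v\in F$ has an access walk from the depot of cost at most $m_v$ and risk $r_v$. Suppose that each edge $e=uv$ has a price*

$$\pi(e)\ge c(e)+\max\{m_u,m_v\}\,\ell(e).$$

*Then we can cover $F$ in polynomial time by convoys whose walks have total cost at most $8\pi(F)+4\min_vm_v$. Each $v$ belongs to one convoy, in which $\kappa(v)\le16\,m_v2^{r_u}$ for some $u\in F$.*

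**Proof.** Traverse the doubled tree, and place each occurrence of a customer on the real line at the price accumulated so far. Start with the interval $[0,\,2\pi(F)+\min_vm_v)$. Repeatedly halve any interval that contains an occurrence of a customer $v$ with $m_v$ smaller than the interval's length. Only nonempty intervals need to be stored.

Consider a final nonempty interval $I$ of length $\mu$. All its customers have $m_v\ge\mu$. Its parent, or $I$ itself if it has no parent, contains an occurrence $u$ with $m_u<2\mu$. Choose one in $I$ if possible, and otherwise choose the one nearest to $I$.

Follow the access walk of $u$, and then move along the traversal so as to visit all of $I$. The second part has price at most $2\mu$, and each of its edges has an endpoint with $m_v\ge\mu$. It therefore has cost at most $2\mu$ and risk at most 2. The whole walk has cost at most $4\mu$ and risk at most $r_u+2$. This gives the bound on $\kappa$, and summing $4\mu$ over the intervals gives the bound on cost. □

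**Property 2.** *Let $H\ge2$. Given an explicit fractional cover of weight $Z$ by $H$-convoys, we can find an integral cover of weight $O(Z\log H)$ in deterministic polynomial time.*

**Proof.** If a customer receives mass at least $1/2$ from one-customer convoys, serve it by the lightest of them. This has total weight at most $2Z$. Remove the one-customer convoys, then remove the served customers, and double $x$. All remaining walks have risk at most $H$.

Set $B_v=2\sum_{P:v\in S_P}x_P\kappa_P(v)$, so that $\sum_vB_vd_v/Q\le4Z$. It suffices to find walks of total cost $O(Z\log H)$ and to assign each $v$ to one of them with $\kappa(v)=O(B_v)$.

*Step 1: Classifying customers.* Call a convoy in the support *fair* for $v\in S_P$ if $\kappa_P(v)\le B_v$. By Markov's inequality, the fair convoys have mass at least $1/2$. The one with the cheapest walk provides an access walk for $v$. Let $m_v$ be that convoy's cost and $r_v$ its risk at $v$. Then $r_v\le H$ and $m_v2^{r_v}\le B_v$.

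We say that $v$ has *type I* if its fair convoys with $c_P>2^Hm_v$ have mass at least $1/4$. These convoys are its *guides*. In this case $2^Hm_v\le B_v$. All type I customers receive one common label.

Otherwise $v$ has *type II*, and its fair convoys with $c_P\le2^Hm_v$ have mass at least $1/4$. Replace $B_v$ by $\min\{B_v,4^Hm_v\}$, which keeps these convoys fair. Let $C_v$ be a weighted median of their costs. Those with $c_P\le C_v$ are its *hosts*, and those with $c_P\ge C_v$ are its *guides*. Each family has mass at least $1/8$. The label of $v$ is

$$(\lceil\log m_v\rceil,\ \lceil\log C_v\rceil,\ \lceil\log B_v\rceil).$$

If $P$ guides a type II customer $v$, then $2^{-H}c_P\le m_v\le C_v\le c_P\le B_v\le4^Hc_P$. Hence the customers guided by $P$ have $O(H^3)$ different labels.

*Step 2: An auxiliary digraph.* Its nodes are the customers and a root. For each $P$ and each label, list the customers with that label that $P$ guides, in order of first visit. Add an arc of price $c_P$ from the root to the first customer. From each customer to the next, add an arc representing the subwalk $e$ between them, with price

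$$c(e)+2^{-H}c_P\,\ell(e)\ \ \text{(type I)},\qquad c(e)+2c_P\,\ell(e)\ \ \text{(type II)}.$$

All these arcs have mass $x_P$. A type I list has total price $O(c_P)$, and a type II list has total price $O(Hc_P)$. Arcs between customers satisfy the price condition of Property 1. In computations, the prices may be rounded up to rationals within a factor of 2.

*Step 3: Sampling.* Select each $P$ independently with probability $\min\{1,32x_P\ln H\}$. Call a type II customer *anchored* if one of its hosts is selected. It fails to be anchored with probability at most $H^{-4}$. For each anchored customer, replace all entering arcs by one arc from the root with price 0 and mass 1.

The selected walks have expected cost $O(Z\log H)$. The remaining arcs have expected mass-weighted price

$$O(1+H^{-4}\cdot H^3\cdot H)\sum_Px_Pc_P=O(Z).$$

Both expectations are explicit, so the method of conditional expectations finds a selection for which the two quantities sum to $O(Z\log H)$.

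Every nonempty set $X$ of customers is entered by arcs of mass at least $1/8$. This is clear if $X$ contains an anchored customer. Otherwise, fix $v\in X$. For each guide of $v$, the list containing $v$ has an arc entering $X$, and that arc was not deleted.

By Edmonds' theorem [19], a minimum-price spanning arborescence can be found in polynomial time, and it costs no more than any fractional solution that enters every such set with mass at least 1. We thus obtain an arborescence of price $O(Z\log H)$. Deleting its root leaves trees, each with a single label and a top customer.

*Step 4: Serving the trees.* Consider a tree $F$ with top $v$. If $v$ is anchored, fix a selected host $R$ of $v$, and call $F$ *small* if $\pi(F)\le c_R$.

Apply Property 1 to every tree that is not small. If its top is anchored, then $m_v\le c_R<\pi(F)$. Otherwise $m_v$ is at most the price of the root arc entering $v$. The total walk cost is therefore $O(Z\log H)$. A type I customer $v'$ receives $\kappa(v')\le16m_{v'}2^H\le16B_{v'}$. For type II, equality of labels gives $\kappa(v')\le32m_u2^{r_u}\le32B_u\le64B_{v'}$.

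Pack the small trees of each host $R$ into groups of total price at most $2c_R$, all but one of which have price at least $c_R$. For each group, follow $R$ and tour each doubled tree at the first visit to its top. This walk costs at most $5c_R$, so these walks cost $O(Z\log H)$ in total.

If an arc in a tree with top $v$ comes from $P$, equality of labels gives $2c_P\ge C_v\ge c_R$. Its price is thus at least $c_R$ times its risk, and the tours of one group add risk at most 4. Every customer $v'$ in that tree receives $\kappa(v')\le80\kappa_R(v)\le80B_v\le160B_{v'}$. □

Lemma 1 and Property 2, with $H=\lceil\log Q\rceil$, prove the first statement of Theorem 3.

## 5. Algorithm Design

It remains to compute a good fractional cover, which requires a method for generating routes.

**Route generation**

We now read risk as time. Given prizes $z_v\ge0$ and integer deadlines $\tau_v\le H$, a walk *collects* $v$ if it reaches $v$ by time $\tau_v$. Each prize counts once.

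**Lemma 2.** *Let $H\ge2$. Suppose that a walk from the depot of cost at most $C$, started at time 0, collects prize $Y$. In time polynomial in the input size and $H$, we can find a walk from the depot of cost at most $12C$ that collects $\Omega(Y/(\log H)^\varepsilon)$ with respect to the deadlines $\tau_v+7$.*

Call the assumed walk the *reference walk*. After truncation and removal of useless cycles, it has risk at most $H$ and at most $n^2$ edges. Round costs up to multiples of $C/n^2$. Round risks up, by at most $2/n^2$, to positive multiples of $1/n^2$, and add 2 to all deadlines. The reference walk still collects $Y$, with cost at most $2C$ and risk at most $H+2$. We use these rounded data until Lemma 2 is proved.

Let $\operatorname{dist}(u,v;\gamma)$ be the least risk of a $u$–$v$ walk of cost at most $\gamma$. For $\gamma\le4C$ it is computed by dynamic programming. The *excess* of a $u$–$u'$ walk of cost $\gamma$ is its risk minus $\operatorname{dist}(u,u';2\gamma)$.

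We use the following result of [9], with the usual scaling of prizes. Given an undirected graph with nonnegative lengths and prizes, two endpoints and a budget, a deterministic polynomial-time algorithm finds a walk between the endpoints, within the budget, with at least $1/4$ of the largest possible prize.

**Lemma 3.** *Let $u,u',t$, $\lambda\le H+2$, $\gamma\le2C$ and an integer $1\le\sigma\le2H+4$ be given. Suppose that a $u$–$u'$ walk $W$ of risk $\lambda$, cost $\gamma$ and excess at most $\sigma$ collects $Y$ when started at time $t$. In polynomial time we can find a $u$–$u'$ walk of risk at most $\lambda+3\sigma$ and cost at most $6\gamma$ that collects at least $Y/8$ when started at time $t-5\sigma$.*

**Proof.** Write $\Phi(v)=\operatorname{dist}(u,v;\gamma)$. If $W$ visits $v$ after elapsed time $x$, then $\Phi(v)\le x$. Also $\lambda-\sigma\le\operatorname{dist}(u,u';2\gamma)\le\Phi(v)+\lambda-x$, so $x\le\Phi(v)+\sigma$. Define the disjoint groups

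$$V_i=\{v:\ i\sigma\le\Phi(v)<(i+1)\sigma,\ \ t+\Phi(v)\le\tau_v\}.$$

They contain every customer that $W$ collects. Keep the parity of $i$ that carries at least $Y/2$ (the algorithm tries both). For each kept $i$, let *segment $i$* be the subwalk formed by the visits at elapsed times in $[i\sigma,(i+2)\sigma)$. The segments are disjoint, and segment $i$ contains all visits to $V_i$.

Consider a segment with risk $\ell_0\le2\sigma$ and cost $\gamma_0>0$. Let $j^*$ be least with $2^{-j^*}\sigma<1/n^2$. For $0\le j\le j^*$, put $\theta_j=2^{-j}\sigma/\gamma_0$. Run the orienteering algorithm between the segment's endpoints, with lengths $\ell+\theta_jc$, budget $\ell_0+\theta_j\gamma_0$, and the prizes of $V_i$. The resulting walk $W_j$ visits at least a quarter of the segment's prize in $V_i$. Its *delay* satisfies

$$\ell(W_j)-\ell_0\le2^{-j}\sigma\,\bigl(1-c(W_j)/\gamma_0\bigr).\tag{1}$$

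All delays lie in $[-2\sigma,\sigma]$, and hence $c(W_0)\le3\gamma_0$. The delay of $W_{j^*}$ is a multiple of $1/n^2$ below $1/n^2$, so it is nonpositive.

We claim that some distribution on these walks has expected delay at most 0 and expected cost at most $6\gamma_0$. If $c(W_{j^*})\le3\gamma_0$, use that walk. Otherwise, there is a $j$ with $c(W_j)\le3\gamma_0$ and $c(W_{j+1})=\rho\gamma_0$ for some $\rho>3$. By (1), their delays are at most $2^{-j}\sigma$ and $-2^{-j}\sigma\rho/3$, respectively. Using $W_{j+1}$ with probability $3/\rho$ and $W_j$ otherwise proves the claim. One-node segments are left unchanged.

Couple these distributions one segment at a time, so that the next delay is ordered oppositely to the sum of the previous delays. For oppositely ordered variables, the range (maximum minus minimum) of the sum is at most the larger of the two ranges. Every partial sum therefore has range at most $3\sigma$ and mean at most 0, so it never exceeds $3\sigma$. Some outcome has total cost at most $6\gamma$. In this outcome, the replacement of segment $i$ ends by elapsed time $(i+5)\sigma$, and the whole walk ends by $\lambda+3\sigma$.

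Although the segments are unknown, there are only polynomially many choices of $i$, endpoints, $\ell_0$, $\gamma_0$ and $j$. Compute all the corresponding candidates, including the one-node walks. A dynamic program over (node, risk, cost, last index) appends single edges or candidates of increasing index. A candidate of index $i$ must end by elapsed time $(i+5)\sigma$ and is credited only with its prize in $V_i$.

This program finds a walk within the stated risk and cost bounds with credit at least $Y/8$. Started at $t-5\sigma$, it reaches each credited $v\in V_i$ by time $t+i\sigma\le\tau_v$. □

A *state* $(u,t,g)$ consists of a node, a time in $[-5,H+2]$ and a cost in $[0,2C]$, both on their grids. There are polynomially many states.

**Definition 1.** A *stage* from $(u,t,g)$ to $(u',t',g')$ consists of a state $(u_1,t_1,g_1)$, an integer $1\le\sigma\le2H+4$ with

$$\operatorname{dist}(u,u_1;2(g_1-g))\le t_1-t-5\sigma,$$

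and a $u_1$–$u'$ walk, its *core*, of risk $t'-t_1$, cost $g'-g_1$ and excess at most $\sigma$. The stage collects what its core collects when started at $t_1$. A $u$–$u'$ walk is *valid* for the two states if its risk is at most $t'-t$ and its cost is at most $6(g'-g)$. A valid walk is started at time $t$.

Valid walks for consecutive pairs of states concatenate to a valid walk that collects all their customers. By trying every $(u_1,t_1,g_1)$ and $\sigma$ in Lemma 3, we can find a valid walk with at least $1/8$ of the prize of the best stage between two given states.

**Lemma 4.** *Some chain of at most $L=O(\log H)$ stages from $(0,-5,0)$ collects at least $Y/11$.*

**Proof.** Put $\sigma_j=2^{\lfloor j/11\rfloor}$, and cut the reference walk into legs $j=0,1,\dots$ as follows. Leg $j$ is the shortest prefix of the remainder with excess at least $\sigma_j$, and its core is the leg without its last edge. If there is no such prefix, the remainder is the last leg and its own core.

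Each core has excess below $\sigma_j$, and every visit belongs to a core. Since excess is at most $H+2$, there are $O(\log H)$ legs. Select a residue class modulo 11 whose cores collect at least $Y/11$.

Let $j\ge11$ be selected. Each of the preceding ten legs can be replaced by a walk of at most twice its cost that saves time at least $\sigma_j/2$. This gives the saving $5\sigma_j$ required for a stage starting at the end of the previous selected core. The first selected core has $\sigma_j=1$, and its saving comes from the starting time $-5$. □

**Proof of Lemma 2.** Let $s=\lceil1/\varepsilon\rceil$, $b=\lceil L^{1/s}\rceil$ and $q_i=4^i\max\{8,b\}$. We construct procedures $\mathcal A_0,\dots,\mathcal A_s$. Given two states and prizes, $\mathcal A_i$ returns a valid walk with at least $1/q_i$ of the prize of any chain of at most $b^i$ stages between them. It may fail only if no such chain exists. We already have $\mathcal A_0$.

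To obtain $\mathcal A_{i+1}$, write $q=q_i$. For each pair of states, start from the given prizes and call $\mathcal A_i$ a total of $q$ times. After each call, credit the newly collected customers to that walk and set their prizes to zero. The total credit of the pair is at least $1-(1-1/q)^q\ge1/2$ times the prize of its best chain. Discard the pairs on which a call fails.

By dynamic programming, link the two given states by at most $b$ consecutive pairs of maximum total credit. This credit is at least half the prize of any chain of at most $b^{i+1}$ stages. Choose one of the $q$ walks of each pair independently and uniformly, and concatenate them. A customer credited in $j\le b\le q$ pairs is collected with probability at least

$$1-(1-1/q)^j\ge j/(2q).$$

Conditional expectations now give the ratio $4q=q_{i+1}$ deterministically.

Each level multiplies the running time by a polynomial, and $s$ is fixed. Run $\mathcal A_s$ from $(0,-5,0)$ to every state, and apply Lemma 4. The best output costs at most $12C$. Starting it at time 0 and restoring the original data makes it late by at most 7. □

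**Cost minimization**

> **Algorithm 1** Approximation for (VRPMD–1)
>
> 1. For each $H=2,\dots,\max\{2,\lceil\log Q\rceil\}$, perform steps 2–4.
> 2. Generate $(H+7)$-convoys by the ellipsoid method and Lemma 2, as described below.
> 3. Find a minimum-weight fractional cover by the generated convoys.
> 4. Round it by Property 2, and convert it to a plan by Lemma 1(a).
> 5. Return the cheapest plan found.

**Proof of Theorem 1.** Let $\mathrm{LP}_H$ be the minimum weight of a fractional cover by $H$-convoys. Its dual maximizes $\sum_vz_v$ subject to $z\ge0$ and $z(S_P)\le w(P)$ for all $H$-convoys $P$. Suppose that $z\ge0$ violates the constraint of some $P$. We show how to find an $(H+7)$-convoy $P'$ with

$$w(P')<\alpha\,z(S_{P'}),\qquad \alpha=O((\log H)^\varepsilon).\tag{2}$$

We may assume that $P$ has at most $n^2$ edges. Guess, among polynomially many values, the power of two $C$ with $c_P\le C<2c_P$.

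If $S_P=\{v\}$, the rounded shortest path computation gives a walk to $v$ of cost at most $2C$ and risk at most $t_P(v)+2$. Its weight is at most $16w(P)<16z_v$.

Otherwise, $P$ has risk at most $H$. Remove the customers with $z_v\le\kappa_P(v)d_v/Q$. The constraint remains violated, so $z(S_P)>C/2$. Each remaining customer is reached by the deadline

$$\tau_v=\min\{H,\ \lceil\log(2z_vQ/(Cd_v))\rceil\}.$$

Apply Lemma 2 with these deadlines, ignoring customers with $z_v=0$. Let $P'$ consist of the collected customers, with the walk truncated once they are all visited. Then $c_{P'}\le12C=O((\log H)^\varepsilon)z(S_{P'})$, and $\kappa_{P'}(v)d_v/Q=O(z_v)$ for every $v\in S_{P'}$. This proves (2).

We now use approximate separation in the standard way [20]. For a guess $\zeta$, run the ellipsoid method on $\{z\ge0:\sum_vz_v\ge\zeta\}$ with the cuts $z(S_{P'})\le w(P')/\alpha$. If $\zeta>\mathrm{LP}_H$, a cut is always found, and polynomially many cuts certify infeasibility. By duality, their convoys support a fractional cover of weight at most $\alpha\zeta$. Trying powers of two for $\zeta$ gives weight at most $2\alpha\mathrm{LP}_H$.

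For $H=\lceil\log\Gamma\rceil$, Lemma 1(b,c) gives $\mathrm{LP}_H\le4Z^*$. Property 2 and Lemma 1(a) then give a plan of cost $O((\log H)^{1+\varepsilon})Z^*$. □

**Proof of Corollary 1.** Let $a$ be the ratio in Theorem 1 for $\Gamma=Q$. Attach a new depot to the old one by a single riskless edge of cost $f$. If $Z^*/K\le f\le2Z^*/K$, the new instance has a plan of cost at most $5Z^*$. Algorithm 1 returns a plan of cost at most $5aZ^*$. Each route costs at least $2f$, so there are at most $3aK$ routes. Try the polynomially many relevant powers of two for $f$, and keep the cheapest plan with at most $3aK$ routes. □

## 6. Hard Instances

We use the following theorem of [17], in the bounded-degree form given in [18, Theorem 5 and Appendix B.2]. For every fixed $k\ge3$, it is NP-hard to distinguish two kinds of $k$-uniform hypergraphs, with degrees bounded by a constant depending on $k$. In the first, at most a $2/k$ fraction of the vertices suffices to cover all hyperedges. In the second, every cover contains at least $9/10$ of the vertices.

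Replace each vertex by $2k$ copies, colored $1,\dots,2k$. Replace each hyperedge by all choices of one copy per vertex with distinct colors. The new hypergraph has $N$ vertices, hyperedge set $E$, and degrees at most a constant $\Delta=\Delta(k)$. The two cases become:

- **(Y)** Some cover has at most $2N/k$ vertices.
- **(N)** We have $|E|\ge N/4$, and every set of at most $N/4$ vertices misses at least $|E|/(5\Delta)$ hyperedges.

To check (N), consider a cover. The original vertices with more than $k$ copies in it must form a cover, since otherwise we could greedily pick uncovered copies of distinct colors along some hyperedge. Thus every cover has at least $0.45N$ vertices, which also bounds $|E|$ from below. A set of size at most $N/4$ then misses at least $N/5\ge|E|/(5\Delta)$ hyperedges. By taking disjoint copies, we may assume that $N$ is large.

### 6.1. Timetables

**Definition 2.** A *timetable* has slots $1,\dots,T$, with $J$ jobs in each slot, and a set $\Lambda\subseteq\{1,\dots,T\}$ of *rates* containing 1. It also has a family of *lines*. Each line has a rate in $\Lambda$ and is a set of jobs whose slots pairwise differ by at least 2.

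A *run* has a rate $\omega\in\Lambda$ and visits a sequence of jobs in increasing slots. Each move $e$ between consecutive jobs uses a line containing both. If that line has rate $\omega_e$ and the slots differ by $|e|$, the *price* of the run is

$$\omega+\frac1{\omega T}\sum_e\omega_e^2\,|e| .\tag{3}$$

A run can follow a whole line of its own rate for price at most $2\omega$. It may also change lines at shared jobs, and the construction must prevent it from gaining much by doing so.

A family of runs *$\delta$-serves* a slot if it misses fewer than $\delta J$ of that slot's jobs. The timetable is *$(G,\delta,\xi)$-sound* if every family that $\delta$-serves a fraction $f$ of the slots has total price at least $G(f-\xi)$.

### 6.2. Amplification

Given a timetable and $\delta,\xi\in(0,1]$, we compose it with the hypergraph. Put

$$\delta'=\frac{(\delta/2)^k}{10\Delta},\qquad\eta=\xi\delta',\qquad D=2\left\lceil\frac{128k\Delta}{\eta^2}\right\rceil,\qquad R=T^3D .$$

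The new timetable has $T'=R^{2k-1}TD$ slots. Each slot has $J$ jobs for every hyperedge, so $J'=|E|J$. The new rates are $R^{i-1}\omega$ for $1\le i\le2k$ and $\omega\in\Lambda$. We call $i$ the *color* of such a rate. It is unique because $R>T$.

Each color has its own clock. For color $i$, divide the horizon into $R^{i-1}$ *phases*, each phase into $T$ *periods*, and each period into $D$ *steps*. A step then consists of $g_i=R^{2k-i}$ new slots.

A vertex $v$ of color $i$ owns $2\Delta g_i$ copies of the old timetable. They form two equal pools, used in alternate steps. A *session* is a copy together with a phase, so every vertex has

$$U=2\Delta R^{2k-1}$$

sessions. A *ticket* is a session together with an old job.

During a step in period $s$, the *available* tickets of $v$ are those of the current pool, the current phase and old slot $s$. There are $\Delta g_iJ$ of them. At most that many new jobs of the step belong to hyperedges containing $v$. Assign these jobs distinct available tickets uniformly at random, independently for all vertices and steps. Every new job receives $k$ tickets, of distinct colors.

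For each copy of color $i$ and each old line of rate $\omega$, create a new line of rate $R^{i-1}\omega$. It contains the new jobs that hold a ticket of this copy whose old job is on the old line. It has at most one job per step and never uses adjacent steps. Its jobs are therefore more than $g_i$ slots apart, and we have a valid timetable.

**Lemma 5.**

*(a) In case (Y), if lines of total rate $Y$ cover all old jobs, then lines of total rate at most $2YUN/k$ cover all new jobs.*

*(b) In case (N), suppose that the old timetable is $(G,\delta,\xi)$-sound with $G\le TJ$, and put $G'=GUN/16$. Then $G'\le T'J'$. For fixed $k,\delta,\xi$, the new timetable is $(G',\delta',10\xi)$-sound with probability tending to 1 as $N\to\infty$.*

**Proof.** For (a), take the old covering lines in every copy owned by a vertex of the cover. Each such vertex contributes total rate $UY$.

For (b), let $M=T'J'$. The number of tickets is

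$$NUTJ=\frac{2\Delta NM}{D|E|}\le\frac{8\Delta M}{D}\le\frac{\eta^2M}{32k}.\tag{4}$$

Since $G\le TJ$, this also gives $2G'\le\eta M$, and hence $G'\le M$.

*Step 1: A sampling property.* For a set $I$ of tickets and a new slot $\tau$, let $\beta_v(\tau)$ be the fraction of the available tickets of $v$ that lie in $I$. We claim that, with probability tending to 1, the following holds for all $I$ and all sets $\Theta$ of new slots. The number of jobs in $\Theta$ whose tickets all lie in $I$ is at least

$$J\sum_{\tau\in\Theta}\ \sum_{h\in E}\ \prod_{v\in h}\beta_v(\tau)\ -\ \eta M .\tag{5}$$

For fixed $I$ and $\Theta$, the first term is the expectation. Reveal the $kM$ ticket assignments one at a time. Swapping two tickets affects at most two jobs, so the martingale differences are at most 2. By Azuma's inequality, (5) fails with probability at most $\exp(-\eta^2M/(8k))$.

For large $N$ we have $T'=M/J'\le\eta^2M/(32k)$. Together with (4), this bounds the number of pairs $(I,\Theta)$ by $2^{\eta^2M/(16k)}$. A union bound proves the claim. We assume (5) from now on.

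*Step 2: Projecting runs.* Take a family of new runs of total price $\Pi$. We may assume that $\Pi\le G'$, since otherwise the soundness inequality is immediate.

Consider a run of rate $R^{i-1}\omega$. Cut it by deleting every move that crosses a phase boundary of color $i$ or uses a line of higher color. There are at most $R^{i-1}-1$ boundary crossings. A move on a line of color $j>i$ contributes to the price at least

$$\frac{R^{2(j-1)}g_j}{R^{i-1}\omega T'}=\frac{R^{j-i}}{\omega TD}\ge\frac{T^2}{\omega}\ge\omega .$$

Thus the term $R^{i-1}\omega$ in the price, together with the higher-color moves, pays $\omega$ for every piece.

A move on a line of lower color lasts more than $Rg_i\ge TDg_i$ slots, which is at least a full phase, so it has also been deleted. Every remaining move therefore has color $i$. A job has at most one ticket of that color, so each piece stays in one session. The only exception is a piece consisting of a single job with no ticket of color $i$, which we call a *stray*.

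Project each other piece to an old run of rate $\omega$ in its session, by reading the old jobs on its tickets and merging repetitions. A move within a period leaves the old job unchanged. Any other move $e'$ projects to a move $e$ with $|e|\ge2$, and

$$|e'|\ge(|e|-1)Dg_i\ge|e|Dg_i/2.$$

Its new price $\omega_e^2|e'|/(\omega TDg_i)$ is therefore at least half the old price of $e$. Consequently,

$$\text{(total price of the projected runs)}+\text{(number of strays)}\le2\Pi.\tag{6}$$

*Step 3: Counting served slots.* Let $f_v$ be the fraction of the pairs (session of $v$, old slot) that the projected runs $\delta$-serve. Applying soundness in every session and using (6), we get

$$2\Pi\ge GU\sum_v(f_v-\xi).$$

Let $I$ consist of the tickets whose old job is not visited in their session, and let $X_\tau=\{v:\beta_v(\tau)<\delta/2\}$. If $v\in X_\tau$, the current old slot is $\delta$-served in more than half of the current sessions of $v$. Every pair (session of $v$, old slot) is current for equally many new slots. Averaging over $\tau$ therefore gives

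$$\mathbb E_\tau|X_\tau|\le2\sum_vf_v\le\frac{4\Pi}{GU}+2\xi N .$$

By Markov's inequality, $|X_\tau|>N/4$ for at most a fraction $\Pi/G'+8\xi$ of the slots.

Let $\Theta$ be the set of $\delta'$-served slots with $|X_\tau|\le N/4$. By (N), expression (5) is at least $2\delta'J'|\Theta|-\eta M$. A job whose tickets all lie in $I$ is either missed or a stray, and there are at most $2\Pi\le\eta M$ strays. Hence

$$2\delta'J'|\Theta|-\eta M\le\delta'J'|\Theta|+\eta M,$$

so $|\Theta|\le2\xi T'$. The fraction of $\delta'$-served slots is thus at most $\Pi/G'+10\xi$, as required. □

Fix $t$, and start from one slot, one job and one line of rate 1. This timetable is $(1,1,10^{-t}/2)$-sound. Apply the composition $t$ times, and let $G$ be the product of the $t$ factors $UN/16$. The final timetable has the following properties.

- In case (Y), lines of total rate at most $(32/k)^tG$ cover all jobs.
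- In case (N), with probability tending to 1, every family of runs visiting all jobs has price at least $G/2$.

In round $j$, we have $\log(1/\delta')=O_k(k^j)$ and $\log D=O_k(k^j+t)$. Since $T'\le(T^3D)^{2k}$, the final number of slots satisfies

$$\log T=O_k\bigl(t\,(6k)^t\bigr).\tag{7}$$

In particular, $T$ does not depend on $N$. For fixed $k$ and $t$, the construction takes randomized polynomial time.

### 6.3. The Routing Network

Put $A=2T^3$. The nodes are the depot, one zero-demand *gate* for each rate $\omega\in\Lambda$, and the jobs. The gates are detour points in the sense of [1]: a more expensive gate gives safer access to the customers.

Costs are given by the star metric $c_{uv}=a_u+a_v$. Here $a=1$ at the depot, $a=\omega$ at gate $\omega$, and $a=1/T$ at each job. The risks are as follows, with $p_e=2^{-\ell_e}$.

| Edge | Risk |
|---|---|
| Depot to a gate | $0$ |
| Gate $\omega$ to a job in slot $s$ | $As+T(T^2-\omega^2)$ |
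| Jobs in slots $s<s'$ on a common line, with least common rate $\omega$ | $(s'-s)(A+\omega^2)$ |
| Any other edge | $A(T+2)$ |

A job in slot $s$ has demand $2^{A(T-s)}$, and the capacity is $Q_t=T\,2^{AT+T^3}$. If a vehicle reaches that job with risk $As+T^3+x$, supplying it in full requires the load $2^xQ_t/T$.

**Lemma 6.** *The jobs on a line of rate $\omega$ can be supplied by one route of cost at most $6\omega$. Conversely, a plan of cost $Z$ yields runs of total price at most $2Z$ that visit all jobs.*

**Proof.** Go to gate $\omega$, follow the line, and return. A job in slot $s$ is reached with risk at most $As+T^3$, so each of the at most $T$ jobs needs a load of at most $Q_t/T$. The cost is at most $2(1+\omega+1)\le6\omega$.

For the converse, call a visit *timely* if $x\le T$. A timely visit in slot $s$ has risk at most $As+A$, so the walk leading to it uses no edge from the last row of the table. Regard the depot and gates as lying in slot 0. Every edge has risk at least $A$ times the slot difference of its ends. A walk that ever moves to an earlier slot would therefore have risk at least $As+2A$.

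It follows that, up to its last timely visit, a route moves among the depot and gates, leaves some gate $\omega$, and then moves forward along lines. Timeliness gives

$$T(T^2-\omega^2)+\sum_e\omega_e^2|e|\le T^3+T .$$

By (3), these jobs form a run of rate $\omega$ and price at most $\omega+(\omega^2+1)/\omega\le3\omega$.

The fractions of demands that one vehicle supplies at untimely visits sum to at most $T2^{-T}\le1$. Hence the number of jobs with no timely visit is at most the number of routes. Visit each of these jobs by a one-job run of price 1. A route through gate $\omega$ costs at least $2+2\omega$, and every route costs at least 2. The total price is thus at most $2Z$. □

**Proof of Theorem 2.** By Lemma 6, $\mathrm{OPT}\le6(32/k)^tG$ in case (Y). In case (N), $\mathrm{OPT}\ge G/4$ with probability tending to 1. The gap is $(k/32)^t/24$.

Choose $k$ with $k/32>(7k)^{1-\varepsilon}$. By (7), $\log\log Q_t=O(\log T)\le(7k)^t$ for large $t$. Given $Q$, take the largest $t$ with $(7k)^t\le\log\log Q$. For large $Q$, we then have $Q_t\le Q$ and

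$$\frac{(k/32)^t}{24}>(7k)^{(t+1)(1-\varepsilon)}\ge(\log\log Q)^{1-\varepsilon}.$$

An algorithm with the latter ratio would distinguish (Y) from (N) with bounded error, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. □

**Proof of Theorem 3.** The first statement was proved in Section 4. For the second, start from many disjoint complete $k$-uniform hypergraphs on $10k$ vertices. This gives case (N), so some outcome of the construction has $\mathrm{OPT}\ge G/4$.

Every job lies on exactly $k^t$ lines, and the rates of all lines sum to $16^tG$. By the proof of Lemma 6, a nonempty line of rate $\omega$ gives a convoy of weight at most $12\omega$. Assigning mass $k^{-t}$ to each such line shows that $\mathrm{LP}\le12(16/k)^tG$. Therefore $\mathrm{OPT}/\mathrm{LP}\ge(k/16)^t/48$, and the same choice of $k$ and $t$ completes the proof. □

## 7. Conclusions and Future Research Directions

On symmetric networks with an unlimited fleet and revisits allowed, the approximability of (VRPMD–1) is governed by $\log\log Q$. The exponent 1 is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances use extremely small survival probabilities. Theorem 1 shows that this feature is necessary, since a constant service level in an optimal plan gives a constant factor.

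The algorithm has large constants and a high polynomial running time, and we have not tested it numerically. Property 2 applies to any explicit fractional cover, so it could be combined with practical column generation. Further questions are whether the factor $(\log\log Q)^\varepsilon$ can be removed, whether the reduction can be made deterministic, and what happens on asymmetric networks.
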